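# A short variational comparison of a spline estimate with its equivalent kernel estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messer (1991) used discrete Fourier analysis to compare the bias of a cubic smoothing spline with that of an explicit kernel estimate. We give a short proof of this comparison under the same hypotheses: equally spaced data, reduced weight on the two end observations, $f\in H^4$, $\lambda\to0$ and $n\lambda\to\infty$. The proof rests on integration by parts, the trapezoidal error bound and the Sobolev inequality. The printed statement needs two corrections, which we show by example to be necessary: the function in its boundary term must be replaced by a smaller one, and an exponentially small term must be kept. Our remainder is additive, and apart from that term it is uniformly $O(n^{-2})$. The same argument compares the covariance functions.

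*Key words and phrases.* Smoothing spline, equivalent kernel, boundary bias, trapezoidal rule.

## 1. Introduction

Suppose that $y_i=f(x_i)+\varepsilon_i$ is observed at $x_i=i/n$, $i=0,\dots,n$. For a trial function $g$, write $e_i=y_i-g(x_i)$. The spline estimate $\hat f$ studied here minimizes

$$
\frac1n\Big\{\frac{e_0^2+e_n^2}{2}-\theta\,\frac{(e_n-e_0)^2}{4}+\sum_{i=1}^{n-1}e_i^2\Big\}+\lambda\int_0^1g''(t)^2\,dt, \tag{1.1}
$$

where $\theta$ is $0$ or $1$. The choice $\theta=0$ gives the trapezoidal weights displayed in Messer [(1991), (1.4)]. The choice $\theta=1$ turns the end term into $\frac14(e_0+e_n)^2$. This is the criterion actually diagonalized in Section 4 of that paper, following Rice and Rosenblatt (1983). We treat both at once.

A smoothing spline is known to act much like a kernel smoother of bandwidth $b=\lambda^{1/4}$ [Cox (1984), Silverman (1984)]. The main result of Messer (1991), Theorem 3.2, makes this precise for the bias, up to and including the boundary. Let $\tilde B$ be the asymptotic bias of the equivalent kernel estimate, let $\Delta g=g(1)-g(0)$, and put

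$$
c_\lambda=-\lambda^{1/2}\Delta f''+\sqrt2\,\lambda^{3/4}\{f'''(0)+f'''(1)\}.
$$

The theorem asserts that if $f\in H^4$, $\lambda\to0$ and $n\lambda\to\infty$, then uniformly in $x$

$$
E\hat f(x)-f(x)=\{\tilde B(x)-D_n(x)(c_\lambda+O(\lambda))\}\{1+O(1/n)\}, \tag{1.2}
$$

where $D_n$ is a certain Fourier series with $L^2$ norm $O(n^{-1/2})$. The proof starts from the Fourier solution of Rice and Rosenblatt, estimates five aliased series and two boundary coefficients, and recovers the kernel by Poisson summation.

Taken literally, (1.2) is false, for two reasons given in Section 5. The series specified for $D_n$ is too large, and an exponentially small error in the kernel has been dropped. We prove the expansion with the same hypotheses, the same $\tilde B$ and the same $c_\lambda$. Our $D_n$ is an elementary function of norm $o(n^{-1/2})$, and the factor $1+O(1/n)$ is replaced by an additive remainder. This consists of the exponentially small term and a term $O(n^{-2})=o(\lambda/n)$. When the exponential term is negligible, we also recover the exact form (1.2), with a $D_n$ that depends on $f$.

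Later work has mostly sought greater generality. Messer and Goldstein (1993) approximate the Green's function of the continuous smoothing problem by explicit kernels of every order. Nychka (1995) proves exponential decay of the spline weights for irregular designs. Schwarz and Krivobokova (2016) develop the Fourier method for periodic splines and interior points.

The closest work in method is that of Eggermont and LaRiccia (2006a, b). From them we take the bandwidth-dependent Sobolev norm, the comparison of discrete and continuous inner products by a quadrature bound, and the expression of the bias through the penalty; see Section 2 and Lemmas 4–6 of (2006b). The quadrature bound there uses one derivative. On a uniform grid such a bound gives a relative error of order $(nb)^{-1}$, which is too coarse to detect the boundary term in (1.2).

We use a second order bound, and insert the explicit kernel directly into the normal equations. The difference between the two criteria has rank one, and it is removed by solving a scalar equation, as in Sherman and Morrison (1950). The solution is $D_n$. No Fourier series is needed, and the Green's function is never constructed or estimated.

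Section 2 defines the kernel, Section 3 states the results and Section 4 proves them. Section 5 explains the two corrections.

## 2. The kernel estimator

Let

$$
k(s)=\frac1{2\sqrt2}e^{-|s|/\sqrt2}\Big\{\cos\frac{s}{\sqrt2}+\sin\frac{|s|}{\sqrt2}\Big\}.
$$

This function is even and twice continuously differentiable. For $s\ne0$ it satisfies $k^{(4)}(s)=-k(s)$ and $|k^{(j)}(s)|\le e^{-|s|/\sqrt2}$ for all $j$. At the origin,

$$
k(0)=-k''(0)=\frac1{2\sqrt2},\qquad k'(0)=0,\qquad k'''(0\pm)=\pm\frac12. \tag{2.1}
$$

Put $h(u,s)=2\sqrt2\{k''(u)k''(s)+k'''(u)k'''(s)\}$, and for $0<x,t<1$ define

$$
J_z(t)=\frac1b\Big\{k\Big(\frac{t-z}b\Big)+h\Big(\frac zb,\frac tb\Big)+h\Big(\frac{1-z}b,\frac{1-t}b\Big)\Big\},\qquad K_x=J_{x-1}+J_x+J_{x+1}.
$$

Then $bK_x(t)$ is the kernel $K_b(x,t)$ of Messer [(1991), (2.7)]. Writing $\sum^*$ for a sum over $0\le i\le n$ with the end terms halved, the kernel estimate and its asymptotic bias are

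$$
\tilde f(x)=\frac1n\sum\nolimits^*K_x(x_i)y_i,\qquad \tilde B(x)=\int_0^1K_x(t)f(t)\,dt-f(x).
$$

The boundary term will be described by

$$
p(t)=\frac{2\sqrt2}{b}\Big\{k'''\Big(\frac{1-t}b\Big)-k'''\Big(\frac tb\Big)\Big\},\qquad D_n(x)=-\frac{\theta\,p(x)}{4n-2\sqrt2/b}. \tag{2.2}
$$

All these functions are extended to $x,t\in[0,1]$ by continuity.

Identify a function with its vector of values at the design points, and let

$$
\langle v,w\rangle_n=\frac1n\sum\nolimits^*v_iw_i-\frac\theta{4n}(v_n-v_0)(w_n-w_0).
$$

The first term of (1.1) is then $\langle y-g,y-g\rangle_n$. Finally, define a modified kernel and estimate by

$$
K_x^*=K_x-D_n(x)\,p,\qquad \tilde f^*(x)=\langle y,K_x^*\rangle_n.
$$

REMARK 1. If $\theta=0$, then $D_n=0$ and $\tilde f^*=\tilde f$. If $\theta=1$, then $D_n$ has size $(nb)^{-1}$ at the endpoints and decays exponentially on the scale $b$.

## 3. Assumptions and results

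Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $H^m$ be the Sobolev space of functions with $m$ derivatives in $L^2[0,1]$. Unmarked integrals and suprema are over $[0,1]$. The following assumptions are in force throughout.

ASSUMPTION 1. $f\in H^4$ and $x_i=i/n$.

ASSUMPTION 2. The errors are uncorrelated, with mean $0$ and common variance $\sigma^2<\infty$.

ASSUMPTION 3. $\hat f$ minimizes (1.1) over $H^2$, with $\theta\in\{0,1\}$.

ASSUMPTION 4. $b=\lambda^{1/4}$, where $\lambda\to0$ and $n\lambda\to\infty$.

Messer minimizes over $H^4$. By density the infimum is the same, but the cubic spline that attains it need not lie in $H^4$.

We write

$$
M=\max_{0\le j\le3}\sup|f^{(j)}|,\qquad \eta=e^{-1/(\sqrt2b)},\qquad \delta=(nb)^{-2}+\eta.
$$

In the three theorems and their proofs, $C$ and the constants in $O(\cdot)$ are absolute. We take $n$ large enough that $b\le1$ and $nb$ exceeds an absolute constant. The theorems are numbered to match Messer's.

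Two elementary bounds will be used repeatedly. First, the exponential decay of $k$ shows that for $w=K_x$ or $w=p$, and $j=0,1,2$,

$$
\sup|w^{(j)}|\le Cb^{-j-1},\qquad \int|w^{(j)}|\le Cb^{-j},\qquad \|w^{(j)}\|\le Cb^{-j-1/2}. \tag{3.1}
$$

Second, the trapezoidal error $T(g)=n^{-1}\sum^*g(x_i)-\int g$ of a function $g\in H^2$ satisfies

$$
|T(g)|=\Big|\frac12\sum_{i=1}^n\int_{x_{i-1}}^{x_i}(t-x_{i-1})(x_i-t)g''(t)\,dt\Big|\le\frac1{8n^2}\int|g''|. \tag{3.2}
$$

We begin with the kernel estimate.

**THEOREM 3.1.** *For $0\le x\le1$, $\;|E\tilde f(x)-f(x)-\tilde B(x)|\le CM(nb)^{-2}$.*

PROOF. The left side is $|T(fK_x)|$. Apply (3.2) and (3.1). $\square$

The main theorem concerns the spline.

**THEOREM 3.2.** *With $D_n$ as in (2.2), for $0\le x\le1$,*

$$
E\hat f(x)-f(x)=\tilde B(x)-D_n(x)(c_\lambda+r_\lambda)+R(x),\qquad |R(x)|\le CM(n^{-2}+\eta).
$$

*Here $\|D_n\|\le Cn^{-1}\lambda^{-1/8}=o(n^{-1/2})$, and the constant $r_\lambda=-\lambda\int f^{(4)}p$ satisfies*

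$$
|r_\lambda|\le C\min\{\lambda\sup|f^{(4)}|,\ \lambda^{7/8}\|f^{(4)}\|\}.
$$

**COROLLARY.** *If also $\eta=O(\lambda n^{-1/2})$, then for every $f\in H^4$ formula (1.2) holds as written, with $D_n$ replaced by a function $D_n^f$ that depends on $f$ and satisfies $\|D_n^f\|=O(n^{-1/2})$.*

REMARK 2. Suppose that $\lambda\le(3\log n)^{-4}$, as is eventually true when $\lambda$ decreases like a power of $n$. Then $\eta\le n^{-2}$, so the corollary applies and $R=O(n^{-2})=o(\lambda/n)$. Thus $R$ is smaller than a relative error of $1/n$ in a bias of order $\lambda$. It can be written as a factor $1+O(1/n)$ wherever the main term is at least $1/n$ in absolute value.

The last theorem treats the covariance. It differs from Messer's Theorem 3.3 in using the modified kernel $K_x^*$, and in measuring the error against the variance scale $\sigma^2/(nb)$ instead of against the covariance itself.

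**THEOREM 3.3.** *For $0\le s,t\le1$,*

$$
\big|\operatorname{cov}(\hat f(s),\hat f(t))-\operatorname{cov}(\tilde f^*(s),\tilde f^*(t))\big|\le C\,\frac{\sigma^2}{nb}\,\delta,
$$

*and $\delta=o(1/n)$ whenever $\eta=o(1/n)$.*

## 4. Proofs of theorems

By continuity it is enough to consider $0<x<1$. On $H^2$ define

$$
a(v,w)=\int vw+\lambda\int v''w'',\qquad a_n(v,w)=\langle v,w\rangle_n+\lambda\int v''w''.
$$

Put $\|v\|_b^2=a(v,v)$ and $N(v)=\sup|v|+b\sup|v'|$. The Sobolev inequality takes the form

$$
N(v)\le Cb^{-1/2}\|v\|_b,\qquad \|v'\|\le Cb^{-1}\|v\|_b. \tag{4.1}
$$

To see this, cut $[0,1]$ into intervals $I$ of length between $b/2$ and $b$. Rescaling the embedding $H^2\subset C^1$ gives

$$
b\sup_I|v|^2+b^3\sup_I|v'|^2\le C\int_I\{v^2+\lambda(v'')^2\}.
$$

Taking the maximum over $I$ gives the first bound in (4.1), and summing gives the second.

We first show that $K_x$ and $p$ nearly represent $v(x)$ and $\Delta v$ in the inner product $a$.

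**PROPOSITION 4.1.** *For $v\in H^2$,*

$$
a(v,K_x)=v(x)+O(\eta N(v)),\qquad a(v,p)=\Delta v+O(\eta N(v)).
$$

*Consequently $\Delta K_x=p(x)+O(\eta/b)$.*

PROOF. Both functions are $C^2$ and solve $\lambda w^{(4)}+w=0$ on $(0,1)$, except that $\lambda K_x'''$ jumps by $1$ at $x$. Two integrations by parts give

$$
a(v,K_x)=v(x)+\lambda\big[v'K_x''-vK_x'''\big]_0^1,\qquad a(v,p)=\lambda\big[v'p''-vp'''\big]_0^1. \tag{4.2}
$$

For $u\ne0$, the second and third derivatives of $s\mapsto k(s-u)+h(u,s)$ at $s=0+$ are, by (2.1),

$$
\begin{aligned}
k''(u)-2\sqrt2\{k''(u)k(0)+k'''(u)k'(0)\}&=0,\\
-k'''(u)-2\sqrt2\{k''(u)k'(0)+k'''(u)k''(0)\}&=0.
\end{aligned}
$$

Hence only the last term of $J_z$ contributes to $b^3J_z''(0)$ and $b^4J_z'''(0)$, and its contribution is $O(\eta)$. The same bound holds at $t=1$, since $J_z(1-t)=J_{1-z}(t)$. This proves the first formula.

Next, (2.1) and the relation $p(1-t)=-p(t)$ give

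$$
(bp,\ b^2p',\ b^3p'',\ b^4p''')=
\begin{cases}(-\sqrt2,\,1,\,0,\,-1)+O(\eta)&\text{at }t=0,\\ (\sqrt2,\,1,\,0,\,-1)+O(\eta)&\text{at }t=1.\end{cases} \tag{4.3}
$$

With (4.2), this proves the second formula. For the last assertion, evaluate $a(p,K_x)$ by each of the two formulas, noting that $N(p)+N(K_x)\le C/b$ by (3.1). $\square$

Now compare the two forms. By definition,

$$
a_n(v,w)=a(v,w)-\frac\theta{4n}\Delta v\,\Delta w+T(vw). \tag{4.4}
$$

By (3.2), the Cauchy–Schwarz inequality and (4.1),

$$
|T(vw)|\le\frac{\|v''\|\|w\|+2\|v'\|\|w'\|+\|v\|\|w''\|}{8n^2}\le\frac{C}{(nb)^2}\|v\|_b\|w\|_b. \tag{4.5}
$$

Also $(\Delta v)^2/n\le C(nb)^{-1}\|v\|_b^2$. So for $nb$ large,

$$
\tfrac12\|v\|_b^2\le a_n(v,v)\le2\|v\|_b^2, \tag{4.6}
$$

and $H^2$ is a Hilbert space under $a_n$.

Up to a constant, (1.1) equals $a_n(g,g)-2\langle y,g\rangle_n$. It therefore has a unique minimizer, characterized by $a_n(\hat f,v)=\langle y,v\rangle_n$ for all $v\in H^2$. Let $W_x\in H^2$ represent evaluation at $x$, so that $a_n(v,W_x)=v(x)$ for all $v$. Then

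$$
\hat f(x)=\langle y,W_x\rangle_n. \tag{4.7}
$$

Thus $W_x$ is the weight function of the spline. Both remaining theorems follow from one estimate for it.

**PROPOSITION 4.2.** *$\|K_x^*\|_b\le Cb^{-1/2}$ and $\|W_x-K_x^*\|_b\le Cb^{-1/2}\delta$.*

PROOF. Write $d=D_n(x)$. By (3.1), $|d|\le C/(nb)\le C$, and the first bound follows. Proposition 4.1 and (4.3) give

$$
a(v,K_x^*)=v(x)-d\,\Delta v+O(\eta N(v))
$$

and

$$
\frac\theta{4n}\Delta K_x^*=\frac\theta{4n}\Big\{p(x)-\frac{2\sqrt2}b\,d\Big\}+O(\eta)=-d+O(\eta).
$$

The last equality is the definition (2.2) of $D_n$. When these are substituted in (4.4), the terms $d\,\Delta v$ cancel. By (4.1) and (4.5), what remains satisfies

$$
|a_n(v,K_x^*-W_x)|=|a_n(v,K_x^*)-v(x)|\le Cb^{-1/2}\delta\,\|v\|_b.
$$

Take $v=K_x^*-W_x$ and use (4.6). $\square$

The last step is the usual way of controlling quadrature errors in the finite element method [Strang and Fix (1973)].

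PROOF OF THEOREM 3.2. Let $L(w)=-\lambda\int f''w''$. By (4.7),

$$
E\hat f(x)-f(x)=\langle f,W_x\rangle_n-a_n(f,W_x)=L(W_x). \tag{4.8}
$$

We evaluate the three terms of

$$
L(W_x)=L(K_x)-D_n(x)L(p)+L(W_x-K_x^*).
$$

By Proposition 4.1,

$$
L(K_x)=\int fK_x-a(f,K_x)=\tilde B(x)+O(M\eta).
$$

By two integrations by parts and (4.3),

$$
L(p)=\lambda\big[f'''p-f''p'\big]_0^1-\lambda\int f^{(4)}p=c_\lambda+r_\lambda+O(M\eta).
$$

For any $w\in H^2$, one integration by parts and (4.1) give

$$
|L(w)|=\lambda\Big|\big[f''w'\big]_0^1-\int f'''w'\Big|\le3M\lambda\sup|w'|\le CMb^{5/2}\|w\|_b. \tag{4.9}
$$

Hence, by Proposition 4.2,

$$
|L(W_x-K_x^*)|\le CMb^2\delta\le CM(n^{-2}+\eta).
$$

Since $|D_n|\le C$, the expansion follows. The bounds on $\|D_n\|$ and $r_\lambda$ come from $\|p\|\le Cb^{-1/2}$ and $\int|p|\le C$. $\square$

PROOF OF THE COROLLARY. Let $\gamma=c_\lambda\pm\lambda$, with the sign chosen so that $|\gamma|=|c_\lambda|+\lambda$. Put

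$$
D_n^f=\{(c_\lambda+r_\lambda)D_n-R\}/\gamma.
$$

Then $E\hat f-f=\tilde B-\gamma D_n^f$, which has the form (1.2). Moreover,

$$
\|D_n^f\|\le\|D_n\|\Big(1+\frac{|r_\lambda|}\lambda\Big)+\frac{\sup|R|}\lambda=O\Big(\frac1{nb}+\frac{n^{-2}+\eta}\lambda\Big)=O(n^{-1/2}).\qquad\square
$$

PROOF OF THEOREM 3.3. In $n\langle y,w\rangle_n$, the coefficients of $y_0$ and $y_n$ are $w(0)/2$ and $w(1)/2$ if $\theta=0$. Both equal $\{w(0)+w(1)\}/4$ if $\theta=1$. In either case,

$$
\operatorname{var}\langle y,w\rangle_n\le\frac{\sigma^2}n\langle w,w\rangle_n\le\frac{2\sigma^2}n\|w\|_b^2.
$$

So the bilinear form $\Gamma(v,w)=\operatorname{cov}(\langle y,v\rangle_n,\langle y,w\rangle_n)$ satisfies $|\Gamma(v,w)|\le2\sigma^2n^{-1}\|v\|_b\|w\|_b$. By (4.7), the difference of the two covariances is

$$
\Gamma(W_s-K_s^*,W_t)+\Gamma(K_s^*,W_t-K_t^*).
$$

Proposition 4.2 bounds each term by $C\sigma^2\delta/(nb)$. Finally, $(nb)^{-2}=o(1/n)$ because $nb^2\ge n\lambda\to\infty$. $\square$

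## 5. Concluding remarks

We close by showing that both corrections to (1.2) are needed, for either value of $\theta$. Nothing in Section 4 depends on these examples.

*The function $D_n$.* At each frequency $|m|>n/2$, the series in Messer [(1991), (4.18)] has a coefficient of modulus

$$
\frac{\lambda|2\pi m|^3}{1+\lambda(2\pi m)^4}\ge\frac1{4\pi|m|}.
$$

Its $L^2$ norm is therefore at least a constant times $n^{-1/2}$. Take $f(x)=x^3$ and $\lambda=n^{-1/2}$, so that $c_\lambda\sim-6b^2$. Theorem 3.2 gives $\|E\hat f-f-\tilde B\|=O(b^{3/2}/n)$. Also $\sup|E\hat f-f|=O(b^2)$, by (4.8), (4.9) and Proposition 4.2. Any function that can serve as $D_n$ in (1.2) must then have norm $O(n^{-1}b^{-1/2})=o(n^{-1/2})$, so that series cannot serve. Its high frequency terms already occur in the function $B_3$ of the same formula, and appear to have been counted twice.

*The exponential term.* Take $f\equiv1$. The spline is unbiased by (4.8), so (1.2), with any $D_n$ of norm $O(n^{-1/2})$, would force $\|\tilde B\|=O(\lambda n^{-1/2})$. On the other hand, (4.2) and symmetry give $\tilde B(x)=\lambda K_x'''(0)+\lambda K_{1-x}'''(0)$, and the proof of Proposition 4.1 shows that

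$$
\lambda J_z'''(0)=2\sqrt2\Big\{k''\Big(\frac{1-z}b\Big)k'\Big(\frac1b\Big)+k'''\Big(\frac{1-z}b\Big)k''\Big(\frac1b\Big)\Big\}.
$$

As $x\downarrow0$, all terms except those with $z=1\pm x$ contribute $O(\eta^2)$. In those two terms the parts containing $k'''$ cancel. Hence

$$
\tilde B(0)=-2k'(1/b)+O(\eta^2)=\eta\sin\frac1{\sqrt2b}+O(\eta^2).
$$

Since $\tilde B$ is continuous, $\|\tilde B\|>0$ along some sequence of values of $\lambda$ tending to $0$. But $\tilde B$ depends on $n$ only through $\lambda$. If $\lambda$ runs through this sequence slowly enough, then $n\lambda\to\infty$ and $\sqrt n\,\|\tilde B\|\to\infty$, contradicting (1.2).

Neither correction affects Messer's conclusion that the two estimates agree to first order. Theorem 3.2 also confirms the suggestion in that paper that the higher order boundary discrepancy comes from the treatment of the end observations: the term in $D_n$ is present when they are averaged, and absent when they receive trapezoidal weights.
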